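# MONOTONE QUADRATURE OVER UNIONS OF SCRAMBLED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adding a point to a scrambled net can greatly increase the variance of the sample mean. This paper determines the cost of excluding such behaviour. Consider equal weight quadrature along a sequence of random points that are individually uniform on $[0,1)^s$ and almost surely distinct. Call the sequence $p$-monotone if, for every integrand in $\mathcal L^p$, the $L^p$ error never increases with the sample size $n$. For $1\le p<\infty$, the best convergence exponent of a $p$-monotone sequence over integrands of bounded Hardy–Krause variation is $1$ when $p$ is an even integer, and $p/(p+1)$ otherwise. The lower bound holds for the indicator of every set of volume strictly between $0$ and $1$. For $p>1$ the upper bound comes from randomly interleaving scrambled sequences, and it has no logarithmic factor for smooth integrands or indicators of elementary intervals. For $p=2$, two sequences and a Pólya urn suffice. For $p=1$, monotonicity forces the variance to be at least the Monte Carlo variance for every square integrable integrand and every $n$.

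*Key words and phrases:* Integration, monotone risk, multiresolution, Pólya urn, quasi-Monte Carlo.

## 1. Introduction

Let $I=\int_{[0,1)^s}f(x)dx$ be estimated by $\hat I_n=n^{-1}\sum_{i=1}^nf(x_i)$. In this paper a *randomized sequence* $\{x_i\}_{i\ge1}$ consists of random points, chosen without reference to $f$, that are individually uniform on $[0,1)^s$ and distinct with probability one. For $1\le p<\infty$ put
$$e_{n,p}(f)=\big(E|\hat I_n-I|^p\big)^{1/p}.$$
We call the sequence *$p$-monotone* if
$$e_{n+1,p}(f)\le e_{n,p}(f)\qquad\text{for all }n\ge1\text{ and all }f\in\mathcal L^p[0,1)^s.$$

Independent points are $p$-monotone for every $p$, by Jensen's inequality, but they converge slowly. The scrambled nets of Owen (1995, 1997a,b) have variance $O(n^{-3}(\log n)^{s-1})$ for smooth $f$ at special sample sizes. Yue (1999) asked whether additional points improve a scrambled estimate, as they do under Monte Carlo. His formulas for unions of nets showed that they can make it much worse.

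Later work bounded the error at arbitrary $n$. Improving on Yue and Mao (1999), Gerber (2015) proved that a scrambled sequence has variance $o(n^{-1})$ for square integrable $f$ and $O(n^{-2})$ for smooth $f$. Equal weights cannot give a better order at all $n$ (Sobol' (1998), Owen (2016)), although unequal weights can (Hickernell, Kritzer, Kuo and Nuyens (2012)). These bounds allow large increases from one sample size to the next, and the survey by Owen (2026) warns that $1000$ points may be worse than $512$. Related comparisons have been made for refinements of a stratification by Goldstein, Rinott and Scarsini (2011), and for learning curves by Loog, Viering and Mey (2019). We know of no earlier sequence shown to be monotone for all integrands while improving the Monte Carlo rate.

Such sequences exist, and their best rate depends on the arithmetic nature of $p$. Define
$$\rho(p)=\begin{cases}1,&p=2,4,6,\ldots,\\ p/(p+1),&\text{for all other }p\ge1.\end{cases}$$
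For each $1<p<\infty$ and each $s$ we construct a $p$-monotone sequence whose error is $O(n^{-\rho(p)})$ for smooth integrands and for indicators of elementary intervals. For integrands of bounded Hardy–Krause variation its error is $O(n^{-\rho(p)}(\log n)^s)$. Conversely, every $p$-monotone sequence has error at least of order $n^{-\rho(p)}$ for every nontrivial indicator. Thus the best exponents for $p=1,2,3,4$ are $1/2,\ 1,\ 3/4,\ 1$. At $p=1$ not even a constant factor of variance can be gained, for any integrand.

Section 2 introduces stationary scrambled sequences and two moment estimates. Section 3 constructs monotone sequences, first for the variance and then for general $p$. Section 4 proves the lower bounds. An exact example is worked out in Section 5, and Section 6 discusses the scope of the results.

## 2. Preliminaries

Fix a prime $b\ge s$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $p,s,b$ unless stated otherwise. We write $A\asymp B$ if also $B\lesssim A$.

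For a vector $\kappa=(k_1,\ldots,k_s)$ of nonnegative integers let $|\kappa|=\sum_rk_r$. An *elementary interval of shape* $\kappa$ is a set $\prod_r[l_rb^{-k_r},(l_r+1)b^{-k_r})\subseteq[0,1)^s$ with integers $l_r$. A *step function* is a function constant on the elementary intervals of some shape.

### 2.1. Stationary scrambled sequences

A $(0,h,s)$-net has exactly one point in each elementary interval of volume $b^{-h}$. In the sequence of Faure (1982), coordinate $r$ of point $i\ge0$ has digit vector $C_r\mathbf d(i)$. Here $\mathbf d(i)$ is the base $b$ digit vector of $i$, and $C_r$ is an upper triangular matrix over $\mathbb F_b$. For each $h$ the first $b^h$ points form a $(0,h,s)$-net.

Owen's scrambling applies to digit $k$ of coordinate $r$ a uniform random permutation, indexed by $r$ and the preceding $k-1$ digits. The permutations are independent. Each scrambled point is uniform, and nets remain nets almost surely (Owen (1995)).

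We add a random start, an idea used for Halton points by Wang and Hickernell (2000). Let $J$ be a $b$-adic integer with independent uniform digits. For $i\in\mathbb Z$ let $a_i$ have digit vectors $C_r(\mathbf d(J+i)-\mathbf d(J))$. These are finitely supported almost surely. Scramble $\{a_i\}$ independently of $J$ to obtain $\{y_i\}$. We call $\{y_i\}_{i\ge1}$ a *stream* with *start* $J$, and write
$$T_k(f)=\sum_{i=1}^kf(y_i).$$

A stream is strictly stationary. Indeed, shifting the index amounts to replacing $J$ by $J+1$, which has the same law, and applying a digital shift, which the scrambling absorbs.

A *block of order* $h$ is a run of $b^h$ consecutive indices beginning where $J+i\equiv0\pmod{b^h}$. Its unscrambled points are a digital shift of the first $b^h$ Faure points, so they form a $(0,h,s)$-net. Any two indices almost surely share a block. Hence a stream is a randomized sequence.

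A *union with lengths* $k_1,\ldots,k_m$ consists of the first $k_j$ points of stream $j$, for $m$ independent streams. The sum of $f$ over the union is $S(f)=\sum_jT^j_{k_j}(f)$.

### 2.2. Haar-like decomposition and moments

We use the decomposition of Owen (1997a), with shifted indices. Let $\mathcal E_k$ average a function of one variable over the elementary intervals of length $b^{-k}$, and let $\mathcal E_{-1}=0$. Put
$$f_\kappa=\bigotimes_{r=1}^s(\mathcal E_{k_r}-\mathcal E_{k_r-1})f,\qquad\sigma_\kappa^2=\|f_\kappa\|_2^2,\qquad\|f\|_*^2=\sum_{\kappa\ne0}b^{|\kappa|}\sigma_\kappa^2.$$
The quantity $\|f\|_*$ is finite for step functions. It is also finite for the smooth integrands of Owen (1997b) and for univariate Lipschitz integrands, since these have $\sigma_\kappa^2=O(b^{-2|\kappa|})$.

Let $\kappa^-$ have entries $\max(k_r-1,0)$. A *piece* of $f$ is a function $g=f_\kappa1_w$, where $\kappa\ne0$ and $w$ is an elementary interval of shape $\kappa^-$. Its *depth* is $|\kappa^-|$. It satisfies $\|g\|_\infty^2\le b^{|\kappa|}\|g\|_2^2$.

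A complete block of order $|\kappa|$ contributes zero to $T_k(g)$. There are at most two incomplete blocks, each with at most $b^s$ points in $w$. Therefore
$$T_k(g)^2\lesssim\min\{\|g\|_\infty^2,\ T_k(g^2)\}.\tag{2.1}$$

We use the following inequality (Burkholder (1988)). Let $d_0,d_1,\ldots$ be the differences of a finite martingale in a Euclidean space, where $d_0$ is its initial value. For $1<p<\infty$,
$$E\Big|\sum d_i\Big|^p\asymp E\Big(\sum|d_i|^2\Big)^{p/2},\tag{2.2}$$
with constants depending only on $p$. The next two lemmas adapt classical estimates for independent sums (Rosenthal (1970), Johnson and Schechtman (1989)).

**Lemma 1.** *Let $1<p<\infty$, and let $f$ be a step function with integral zero. For any union with fixed lengths and starts,*
$$E|S(f)|^p\asymp EQ^{p/2},\qquad Q=\sum_j\sum_gT^j_{k_j}(g)^2,$$
*where $g$ ranges over the pieces of $f$.*

**Proof.** The sum $S(f)$ consists of terms $f_\kappa(y_i^j)$ with $\kappa\ne0$. Give each term a label in each coordinate $r$. The label is void if $k_r=0$. Otherwise it consists of $j$ and the first $k_r-1$ digits of coordinate $r$ of $a_i^j$, so it names the permutation acting on digit $k_r$. Let $V_r$ be the vector whose entries are the sums of terms with prescribed labels in coordinates $1,\ldots,r$. Then $V_0=S(f)$ and $|V_s|^2=Q$.

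Condition on the permutations in all coordinates except $r$. Reveal those in coordinate $r$ one at a time, taking shorter digit strings first. The part of $V_{r-1}$ with a given nonvoid $r$th label is a martingale difference, because $f_\kappa$ averages to zero over digit $k_r$. The part with void label is the initial value. The squared norms of these parts add up to $|V_r|^2$. So (2.2) gives $E|V_{r-1}|^p\asymp E|V_r|^p$ for $r=1,\ldots,s$. ∎

By averaging, Lemma 1 also holds for random starts and for lengths chosen independently of the streams.

**Lemma 2.** *Let $q>0$ and $0<\varepsilon\le1$, and let $G\ge0$ be a step function. Let $S$ and $S'$ be sums over unions with fixed lengths and starts. Suppose that $S$ has at most $n$ points and $S'$ has between $\varepsilon n$ and $n$ points. Suppose also that the points taken from each stream in $S'$ lie in one block of order $h$, where $b^h\le n$. Then*
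$$ES(G)^q\lesssim ES'(G)^q,$$
*with a constant depending on $q,\varepsilon,s,b$.*

**Proof.** For $q\ge1$ we have $\|S'(G)\|_q\ge\max\{\varepsilon n\|G\|_1,(\varepsilon n)^{1/q}\|G\|_q\}$. It suffices to prove
$$\|S(G)\|_q\lesssim n\|G\|_1+n^{1/q}\|G\|_q.\tag{2.3}$$
This is clear for $q=1$. For $q>1$ put $\tilde G=\sum_{\kappa\ne0}G_\kappa^2$. Lemma 1 and (2.1) give
$$\|S(G)\|_q\lesssim n\|G\|_1+\|S(\tilde G)\|_{q/2}^{1/2}.$$
Lemma 1 for a single point gives $\|\tilde G\|_{q/2}\lesssim\|G\|_q^2$. If $q\le2$, then $ES(\tilde G)^{q/2}\le n\int\tilde G^{q/2}$, and (2.3) follows. If $q>2$, induction from $q/2$ bounds the last term by a multiple of $n^{1/2}\|G\|_2+n^{1/q}\|G\|_q$. Hölder's inequality gives $n^{1/2}\|G\|_2\le\max\{n\|G\|_1,n^{1/q}\|G\|_q\}$, which proves (2.3).

Now let $q<1$. Consider two points of one stream in $S'$ that share exactly $k_r$ leading digits in coordinate $r$, for each $r$. Their joint density is $\prod_rb^{k_r+1}/(b-1)\le2^sb^{|\kappa|}$ on the pairs with this pattern, and zero elsewhere. A given point has at most $b^{h-|\kappa|}$ such partners, and none if $|\kappa|>h$. Hence, given one point of $S'$, the conditional densities of all the others add up to at most $(1+2^s)n$.

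By continuity we may assume $G>0$. Put $\delta=1/(2+2^{s+1})$, and choose $\tau>0$ with $n\int\min(G/\tau,1)=\delta$. Apply Markov's inequality to the sum of $\min(G/\tau,1)$ over the other points. It shows that, given one point, the values of $G$ at the others add up to less than $\tau$ with probability at least $1/2$. Writing $S'(G)^q=S'(G)\,S'(G)^{q-1}$, we obtain
$$ES'(G)^q\ge\frac{\varepsilon n}2\int G(G+\tau)^{q-1}\gtrsim\tau^q+n\int G^q1_{G>\tau}.$$
Concavity and subadditivity of $x^q$ give $ES(G)^q\le(\delta\tau)^q+n\int G^q1_{G>\tau}$. ∎

## 3. Monotone Quadrature over a Union of Streams

We *interleave* independent streams. At each step a stream is selected, independently of the points in all streams, and its first unused point becomes the next $x_i$. The result is a randomized sequence.

### 3.1. The variance

Take two streams. If $N$ of the first $n\ge0$ points came from the first, select it next with probability $(N+1)/(n+2)$. This is Pólya's urn, and by induction $N$ is uniform on $\{0,\ldots,n\}$.

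**Theorem 1.** *Interleave by this rule two independent copies of any strictly stationary randomized sequence. Let $f\in\mathcal L^2[0,1)^s$, and let $v_k$ be the variance of the sum of $f$ over $k$ consecutive points of one copy. Then, for all $n\ge1$,*
$$\mathrm{Var}(\hat I_n)=\frac2{n^2(n+1)}\sum_{k=1}^nv_k\tag{3.1}$$
*and*
$$\mathrm{Var}(\hat I_{n+1})\le\Big(1-\frac1{(n+1)(2n+1)}\Big)\mathrm{Var}(\hat I_n).\tag{3.2}$$
*For the streams of Section 2.1, $\mathrm{Var}(\hat I_n)\lesssim\|f\|_*^2n^{-2}$.*

**Proof.** Conditioning on $N$ gives (3.1). The last assertion follows because $v_k\lesssim\|f\|_*^2$, by Lemma 1, (2.1) and approximation by step functions.

For (3.2) we show that
$$\sum_{k<n}v_k\ge\frac{(n-1)(2n-1)}{6n}\,v_n.\tag{3.3}$$
The spectral representation of a stationary sequence makes $v_k$ a positive mixture of $\sin^2(kx)/\sin^2x$ over $0\le x\le\pi/2$. So it suffices to prove (3.3) for $v_k=\sin^2(kx)$.

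If $nx\le\pi$, concavity gives $\sin(kx)\ge(k/n)\sin(nx)\ge0$. Squaring and summing proves (3.3). If $nx>\pi$, then $\sin x\ge2/n$, and
$$\sum_{k<n}\sin^2(kx)=\frac14\Big(2n-1-\frac{\sin((2n-1)x)}{\sin x}\Big)\ge\frac{3n-2}8\ge\frac{n-1}3.$$
This again proves (3.3).

Inequality (3.3) says that $R_n=\sum_{k\le n}v_k/\sum_{k\le n}k^2$ is nonincreasing. Since $\mathrm{Var}(\hat I_n)=R_n(2n+1)/(3n)$, (3.2) follows. ∎

**Remark 1.** The theorem applies to scrambled Sobol' sequences with a random start. For a digital $(t,s)$-sequence, (2.1) is proved with blocks of order $|\kappa|+t$, and its constant then depends on $t$. Also, if $v_k\le\Gamma k\sigma^2$ for all $k$, then (3.1) gives $\mathrm{Var}(\hat I_n)\le\Gamma\sigma^2/n$. So interleaving preserves any uniform bound on the ratio to the Monte Carlo variance $\sigma^2/n$.

### 3.2. Unions with random lengths

Fix $1<p<\infty$ and $f\in\mathcal L^p$ with $I=0$. Put $\varphi(x)=|x|^p$ and abbreviate $T_k=T_k(f)$. A *uniform composition* $(N_1,\ldots,N_m)$ of $n$ is uniformly distributed on the $\binom{n-1}{m-1}$ vectors of positive integers with sum $n$. Define
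$$L(n,m)=E\varphi\Big(\sum_{j=1}^mT^j_{N_j}\Big).$$
Let $\Phi(n,m)$ be the maximum of $E\varphi(S(f))$ over all unions with at most $m$ streams and at most $n$ points. Starts are random in both definitions.

Clearly $L\le\Phi$, and $\Phi$ is nondecreasing in both arguments. Splitting off one point and one stream gives
$$\Phi(n+1,m)\le3^p\Phi(n,m-1),\qquad m\ge2.\tag{3.4}$$

**Lemma 3.** *For $2\le m\le n$ we have $\Phi(n,m)\lesssim L(n,m)$. For all $n,m$ we have $\Phi(n,m)\lesssim m^{p/2}\|f\|_*^p$.*

**Proof.** By continuity in $\mathcal L^p$ we may replace $f$ by its averages over small elementary intervals. The second assertion then follows from Lemma 1 and (2.1).

Put $\ell=n/m$, and let $b^h$ be the largest power of $b$ not exceeding $\max(1,\ell/2)$. For $1\le k\le b^h$,
$$P(N_1=k)=\frac{m-1}{n-1}\prod_{i=1}^{k-1}\Big(1-\frac{m-2}{n-1-i}\Big)\ge\frac1{4\ell},\tag{3.5}$$
because the subtracted fractions add up to at most $1/2$.

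Call a piece *shallow* if its depth is less than $h$, and *deep* otherwise. Put
$$A=\sum_{g\ \mathrm{shallow}}\|g\|_\infty^2,\qquad G=\sum_{g\ \mathrm{deep}}g^2.$$
By Lemma 1 and (2.1),
$$\Phi(n,m)\lesssim(mA)^{p/2}+\sup ES(G)^{p/2},\tag{3.6}$$
where the supremum is over unions with at most $n$ points. Also $L(n,m)\asymp EQ^{p/2}$, with $Q$ formed from the uniform composition. We bound each term of (3.6) by a multiple of $EQ^{p/2}$.

Let $g=f_\kappa1_w$ have depth $d<h$, and put $k_0=\lceil b^d/2\rceil\le b^h/2$. With probability at least $1/2$ over the start, the first $k_0$ points of a stream lie in one block of order $d$. At most one of them is then in $w$, so
$$ET_{k_0}(g)^2\ge\tfrac12k_0\|g\|_2^2\gtrsim\|g\|_\infty^2.$$
Stationarity gives $ET_{k_0}(g)^2\le2ET_k(g)^2+2ET_{k+k_0}(g)^2$. Summing over $1\le k\le b^h-k_0$ and using (3.5), we find $ET_{N_1}(g)^2\gtrsim\|g\|_\infty^2$. Thus the shallow part of $Q$ has mean $\gtrsim mA$, and by (2.1) it is almost surely $\lesssim mA$. Hence $EQ^{p/2}\gtrsim(mA)^{p/2}$.

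Call stream $j$ *good* if its $N_j$ points lie in one block of order $h$. By (3.5), the expected number of points in good streams is at least
$$\frac m{4\ell}\sum_{k\le b^h}\frac{k(b^h-k+1)}{b^h}\ge\frac{mb^{2h}}{24\ell}\gtrsim n.$$
This number never exceeds $n$. So it is at least $\varepsilon n$ with probability at least $\varepsilon$, for some $\varepsilon=\varepsilon(b)>0$.

A good stream puts at most one point in the interval of a deep piece. Therefore $Q\ge S'(G)$, where $S'$ sums over the good streams. Conditioning on lengths and starts and applying Lemma 2 bounds the second term of (3.6). ∎

To compare consecutive sample sizes we need finer information. Put $(\nabla_k\psi)(x)=E\psi(x+T_k)-\psi(x)$, and define
$$\delta_j(n,m)=E\Big[(\nabla_{N_1}\cdots\nabla_{N_j}\varphi)\Big(\sum_{i>j}T^i_{N_i}\Big)\Big].$$
Thus $\delta_0=L$, and $\delta_j$ measures the interaction of $j$ streams. Let $\nu=\lceil p\rceil+1$.

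**Lemma 4.** *There are $c\in(0,p/3)$ and $\gamma>0$, depending only on $p$, such that for $4\nu+2\le m\le n$:*

(a) $\delta_1(n,m)\le(p-3c)L(n,m)/m$;

(b) $|\delta_j(n,m)|\lesssim m^{-1-\gamma}\Phi(n,m)$ *for* $2\le j\le\nu$;

(c) $|\delta_\nu(n,m)|\lesssim m^{-(p+1)/2}\Phi(n,m)$, *and $\delta_\nu(n,m)=0$ if $p$ is an even integer.*

**Proof.** There is $c_p\in(0,1)$ such that
$$\varphi(v)-\varphi(u)-(v-u)\varphi'(u)\ge c_p(v-u)(\varphi'(v)-\varphi'(u)).$$
Indeed, the two expressions are homogeneous of degree $p$ and positive for $u\ne v$, and their ratio tends to $1/2$ as $v/u\to1$. Compactness of the unit circle supplies $c_p$.

Write $Y_i=T^i_{N_i}$ and $S=\sum_iY_i$, and take $u=S$, $v=S-Y_i$. Given the lengths, the $Y_i$ are independent and centered, so $E[Y_i\varphi'(S-Y_i)]=0$. Taking expectations and summing over $i$ gives $pL-m\delta_1\ge c_ppL$. This proves (a).

Since $ET_k=0$, the operator $\nabla_k$ lowers the degree of a polynomial by at least two. This gives $\delta_\nu=0$ for even $p$. For the remaining bounds, normalize $\Phi(n,m)=1$ and put $\ell=n/m$.

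*Step 1: the size of one stream.* Let $\Theta(y)$ equal $y^2$ for $|y|\le1$ and $|y|^p$ otherwise. We claim that
$$\theta_k:=E\Theta(T_k)\lesssim(1+k/\ell)/m,\qquad1\le k\le n.\tag{3.7}$$
Take $m'=\min(m,\lfloor n/k\rfloor)$ independent copies of $T_k$, and let $V$ be the sum of their squares. By (2.2) and the definition of $\Phi$, we have $EV^{p/2}\lesssim1$. So $P(V\le K)\ge1/2$ for a constant $K\ge1$. It follows that
$$(Ee^{-T_k^2})^{m'}\ge e^{-K}/2,\qquad\tfrac12m'E[|T_k|^p1_{T_k^2>K}]\le EV^{p/2}.$$
The second inequality uses the disjoint events that exactly one square exceeds $K$. The first gives $m'E\min(T_k^2,1)\lesssim1$. Together they give $m'\theta_k\lesssim1$, and (3.7) follows.

*Step 2: independent lengths.* A uniform composition is a sample of $m$ geometric variables on $\{1,2,\ldots\}$ with mean $\ell$, conditioned to have sum $n$. Put $\Delta=\ell\{1+m(1-1/\ell)\}^{1/2}$.

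The conditioning event has probability $\ell^{-1}P(\mathrm{Bin}(n,1/\ell)=m)\gtrsim1/\Delta$. This follows from Chebyshev's inequality, since $m$ is the binomial mode. By Fourier inversion, every point probability of a sum of $\lceil m/2\rceil$ of the geometric variables is at most
$$\frac1{2\pi}\int_{-\pi}^\pi\{1+2\ell(\ell-1)(1-\cos\omega)\}^{-m/4}d\omega\lesssim1/\Delta.$$
Let $N$ be the minimum of $n$ and one such geometric variable. We conclude that the law of $(N_1,\ldots,N_{\lfloor m/2\rfloor})$ is at most a constant times the law of independent copies of $N$. By (3.7), $E\theta_N\lesssim1/m$.

*Step 3: the smooth part of the loss.* Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_1$ is $\varphi$ times a smooth compactly supported function equal to one near zero. Then $\varphi_0$ and all its derivatives are $O((1+|x|)^p)$, and $|\hat\varphi_1(\xi)|\lesssim(1+|\xi|)^{-p-1}$.

If $\psi,\psi',\psi''$ are bounded in absolute value by $(1+|x|)^p$, then
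$$|\psi(x+y)-\psi(x)-y\psi'(x)|\lesssim\Theta(y)(1+|x|)^p.$$
Since $\nabla_k$ commutes with differentiation, iteration gives
$$|\nabla_{k_1}\cdots\nabla_{k_j}\varphi_0(x)|\lesssim\theta_{k_1}\cdots\theta_{k_j}(1+|x|)^p.$$
Given the lengths, $\sum_{i>j}Y_i$ has $p$th absolute moment at most one. By Step 2, the contribution of $\varphi_0$ to $\delta_j$ is $O(m^{-j})$. This is small enough for (b) and (c).

*Step 4: the singular part.* Put
$$\chi_k(\xi)=Ee^{\mathrm i\xi T_k},\qquad a(\xi)=E|\chi_N(\xi)-1|,\qquad\beta(\xi)=E|\chi_N(\xi)|.$$
We have $\lfloor m/2\rfloor-j\ge m/4$. By Fourier inversion and Step 2, the contribution of $\varphi_1$ is at most a constant times
$$\int(1+|\xi|)^{-p-1}a(\xi)^j\beta(\xi)^{m/4}d\xi.\tag{3.8}$$

Let $W=T_N-T_N'$, for two independent streams with the same length $N$. Then $E\Theta(W)\lesssim1/m$. For $\tau\ge1$ put $D=E\min(\tau^2W^2,1)$. The convex function $H(y)=\sqrt{1+y^2}-1$ is comparable to $\min(y^2,|y|)$. For $|\xi|\le\tau$, centering and Jensen's inequality give $a(\xi)\lesssim EH(\tau T_N)\le EH(\tau W)$. Hence
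$$a(\xi)\lesssim\min(1,\tau^2/m),\qquad a(\xi)\lesssim\frac\tau m\big(1+\sqrt{mD}\big).\tag{3.9}$$
For the second bound, split $\tau E[|W|\min(\tau|W|,1)]$ at $|W|=1$, and apply the Cauchy–Schwarz inequality on $|W|\le1$.

Next we follow the concentration argument of Esseen (1968). Since $|\chi|\le(1+|\chi|^2)/2$, we have $\beta(\xi)\le\exp\{-\frac12E(1-\cos\xi W)\}$. If $D>0$, apply Jensen's inequality with the probability measure $D^{-1}\min(\tau^2y^2,1)P(W\in dy)$. This gives
$$\int_{-\tau}^\tau\beta(\xi)^{m/4}d\xi\le\sup_{y\ne0}\int_{-\tau}^\tau\exp\Big\{-\frac{mD(1-\cos\xi y)}{8\min(\tau^2y^2,1)}\Big\}d\xi\lesssim\frac\tau{1+\sqrt{mD}}.\tag{3.10}$$
For the last step, use $1-\cos\xi y\ge\xi^2y^2/3$ when $\tau|y|\le1$, and integrate over the $O(\tau|y|)$ periods otherwise. The final bound is trivial when $D=0$.

Divide (3.8) into dyadic ranges. Apply the second bound in (3.9) to one factor $a(\xi)$, and the first bound to the others. By (3.10), expression (3.8) is at most a constant times
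$$\frac1m\sum_{\tau=1,2,4,\ldots}\tau^{1-p}\min(1,\tau^2/m)^{j-1}.$$
For $j\ge2$ this is $O(m^{-1-\gamma})$, with $\gamma=\min\{1,(p-1)/4\}$. For $j=\nu$ we have $2(j-1)>p-1$. The terms then decrease geometrically on both sides of $\tau=\sqrt m$, and the total is $O(m^{-(p+1)/2})$. ∎

An exact identity now converts these bounds into a comparison of $n$ with $n+1$. Let $\epsilon_p=0$ if $p$ is an even integer, and $\epsilon_p=1$ otherwise.

**Lemma 5.** *Let $m_0$ be sufficiently large in terms of $p,s,b$. For $n\ge m_0$ and $m_0\le m\le n+1$, put $\eta=(m-1)/n$. Then*
$$L(n+1,m)\le(1-\eta)L(n,m)+\Big(\eta+\frac{p-2c}n\Big)L(n,m-1)+\frac{C\epsilon_p\Phi(n,m-1)}{m^{(p+1)/2}},$$
*where $C$ depends only on $p,s,b$. Terms with the factor $1-\eta$ are omitted when $m=n+1$.*

**Proof.** On polynomials in commuting variables $t_1,t_2,\ldots$ define a linear functional by
$$\Lambda(t_{k_1}\cdots t_{k_l})=E\varphi(T^1_{k_1}+\cdots+T^l_{k_l}),\qquad\Lambda(1)=0.$$
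Consider the formal series $X=\sum_{k\ge1}t_kz^k$ and $Y=\sum_{k\ge1}(t_k-1)z^k$. Applying $\Lambda$ to the coefficient of $z^n$ in $Y^jX^{m-j}$ gives $\binom{n-1}{m-1}\delta_j(n,m)$.

We have $(1-z)X=z+(1-z)Y$. Using this relation $\nu$ times,
$$(1-z)X^m=z\sum_{j=0}^{\nu-1}Y^jX^{m-1-j}+(1-z)Y^\nu X^{m-\nu}.$$
Take coefficients of $z^{n+1}$, apply $\Lambda$, and divide by $\binom n{m-1}$. The result is
$$L(n+1,m)=(1-\eta)L(n,m)+\eta\sum_{j=0}^{\nu-1}\delta_j(n,m-1)+\delta_\nu(n+1,m)-(1-\eta)\delta_\nu(n,m).$$
By Lemma 4(a), the term $j=1$ is at most $(p-3c)L(n,m-1)/n$. By Lemmas 3 and 4(b), the terms $j\ge2$ add up to at most $cL(n,m-1)/n$ when $m_0$ is large. Lemma 4(c) and (3.4) bound the last two terms. ∎

### 3.3. The general construction

The last term in Lemma 5 is harmless once $m^{(p+1)/2}$ is a large multiple of $n$. We therefore let the number of streams grow like $n^\alpha$, where
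$$\alpha=2-2\rho(p).$$
Thus $\alpha=0$ for even $p$, and $\alpha=2/(p+1)$ otherwise.

Let $B_{n,\lambda}$ have the law of $1+\mathrm{Bin}(n-1,1-e^{-\lambda})$. Then $B_{n,\lambda}-1$ counts the occupied boxes when a Poisson number of balls, with mean $(n-1)\lambda$, is thrown into $n-1$ boxes. This count increases stochastically with the mean number of balls. It also increases with the number $l$ of boxes, since a ball raises the count from $j$ with probability $1-j/l$. See Klenke and Mattner (2010) for this ordering.

Take large constants $m_0,U_0,R$, to be chosen in that order. Let $\log U$ be uniform on $[\log U_0,\log U_0+R]$, and put $\lambda_n=U(n-1)^{\alpha-1}$ for $n\ge2$. Given $U$, specify the law of $M_n$ by
$$M_n=n\quad(n\le m_0),\qquad M_n\sim B_{n,\lambda_n}\vee m_0\quad(n\ge m_0).$$

**Lemma 6.** *Streams can be interleaved so that, given $U$, the first $n$ points use $M_n$ streams, and given also $M_n$, their lengths form a uniform composition of $n$.*

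**Proof.** Fix $U$ and put $F_n(m)=P(M_n\ge m)$. With $\eta=(m-1)/n$, we claim that
$$0\le F_{n+1}(m)-F_n(m)\le\eta P(M_{n+1}=m).\tag{3.11}$$
This is immediate if $n<m_0$ or $m\le m_0$. Otherwise the left inequality follows from the ordering above, because $(n-1)\lambda_n$ is nondecreasing. The right inequality follows from $\lambda_n\ge\lambda_{n+1}$ and
$$P(B_{n,\lambda}\ge m)=P(B_{n+1,\lambda}\ge m)-\eta P(B_{n+1,\lambda}=m).$$

Encode a composition of $n+1$ into $m$ parts as a string of $n$ gaps, of which $m-1$ are cut. Consider two ways to remove one point from a uniform composition.

1. Delete the last gap. This gives a uniform composition of $n$, into $m-1$ parts with probability $\eta$ and into $m$ parts otherwise.
2. Delete a uniformly chosen uncut gap. This gives a uniform composition of $n$ into $m$ parts, since each resulting string arises from exactly $n$ insertions.

Given $M_{n+1}=m$, use the first move with probability $[F_{n+1}(m)-F_n(m)]/[\eta P(M_{n+1}=m)]$, and the second otherwise. This is a probability by (3.11). It equals one when $m=n+1$, where the second move is unavailable. The resulting number of parts has tail function $F_n$.

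We have coupled the prescribed laws at $n$ and $n+1$. Read forwards, the coupling either lengthens one stream by a point or opens a new stream. Its conditional distributions define the required Markov chain of lengths. ∎

**Theorem 2.** *Let $1<p<\infty$ and $s\ge1$. For suitable $m_0,U_0,R$, depending only on $p,s,b$, the sequence of Lemma 6 is $p$-monotone. For all $n\ge1$ and $f\in\mathcal L^p$ it satisfies*
$$e_{n,p}(f)\lesssim\|f\|_*\,n^{-\rho(p)},\qquad e_{n,p}(f)\lesssim V_{\rm HK}(f)\,n^{-\rho(p)}(\log2n)^s,\tag{3.12}$$
*where $V_{\rm HK}$ is the Hardy–Krause variation. For every $f\in\mathcal L^2$ with variance $\sigma^2$, we also have $\mathrm{Var}(\hat I_n)\lesssim\sigma^2/n$ and $\mathrm{Var}(\hat I_n)=o(n^{-1})$.*

**Proof.** Assume $I=0$. The first $m_0$ points are independent, so monotonicity holds for $n<m_0$. Let $n\ge m_0$ and put
$$\bar L(n,\lambda)=EL(n,B_{n,\lambda}\vee m_0).$$
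Then $n^pe_{n,p}^p=E\bar L(n,\lambda_n)$. Until the three parameters are fixed, implied constants do not depend on them.

*Step 1: fixed $\lambda$.* We show that
$$\bar L(n+1,\lambda)\le\Big(1+\frac{p-c}n\Big)\bar L(n,\lambda)\qquad\text{whenever }\lambda\ge U_0n^{\alpha-1}.\tag{3.13}$$
Put $q=1-e^{-\lambda}$ and $B=B_{n,\lambda}$. Let $B'$ be $B$ plus an independent Bernoulli$(q)$ variable. Then
$$P(B=m-1\mid B'=m)=\frac{m-1}n,\qquad P(B'=m+1)=\frac{nq}mP(B=m).$$
Apply Lemma 5 with $m=B'\vee m_0$ and take expectations. The two identities give
$$\begin{aligned}\bar L(n+1,\lambda)-\bar L(n,\lambda)\le{}&\frac{p-2c}nE\Big[\frac{nq}BL(n,B\vee m_0)\Big]+\frac{m_0+p}n\Phi(n,m_0)P(B'\le m_0)\\&+C\epsilon_pE\big[B^{-(p+1)/2}\Phi(n,B\vee m_0)\big].\end{aligned}$$
For any nonincreasing $u\ge0$, Chebyshev's association inequality and Lemma 3 give
$$E[u(B)\Phi(n,B\vee m_0)]\le Eu(B)\,E\Phi(n,B\vee m_0)\lesssim Eu(B)\,\bar L(n,\lambda).$$
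Consequently $\bar L(n+1,\lambda)\le\{1+(p-2c+C'\zeta)/n\}\bar L(n,\lambda)$, where
$$\zeta=E(nq/B-1)_++(m_0+p)P(B'\le m_0)+\epsilon_p\,nEB^{-(p+1)/2}.$$

Summing binomial probabilities gives $E[1/(B(B+1)\cdots(B+k-1))]\le(nq)^{-k}$. Hence $EB^{-x}\lesssim(nq)^{-x}$ for each fixed $x>0$. Since $EB\ge nq$ and $\mathrm{Var}(B)\le nq$, the Cauchy–Schwarz inequality gives $E(nq/B-1)_+\lesssim(nq)^{-1/2}$.

Also $nq\ge\frac12\min(n,U_0n^\alpha)$. Comparison with $m_0$ boxes and a mean of $U_0$ balls gives $P(B'\le m_0)\le m_0e^{-U_0/m_0}$. Because $\alpha(p+1)/2=1$ when $\epsilon_p=1$, we obtain
$$\zeta\lesssim m_0^{-1/2}+m_0^{-(p-1)/2}+U_0^{-1/2}+m_0^2e^{-U_0/m_0}.$$
Choose first $m_0$ and then $U_0$ so that $C'\zeta\le c$. This proves (3.13).

*Step 2: changing $\lambda$.* The law of $\log\lambda_{n+1}$ is that of $\log\lambda_n$ shifted down by at most $2/n$. So the law of $\lambda_{n+1}$ is bounded by that of $\lambda_n$ plus a measure of mass at most $2/(nR)$, carried below the support of $\lambda_n$. For $\lambda$ in that lower range, stochastic ordering and Lemma 3 give
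$$\bar L(n,\lambda)\le E\Phi(n,M_n)\lesssim E\bar L(n,\lambda_n).$$
Combining this with (3.13),
$$E\bar L(n+1,\lambda_{n+1})\le\Big(1+\frac{p-c}n\Big)\Big(1+\frac{C''}{nR}\Big)E\bar L(n,\lambda_n).$$
For large $R$ the factor is at most $1+p/n\le(1+1/n)^p$. Hence $e_{n+1,p}\le e_{n,p}$.

*Step 3: rates.* The variable $M_n$ is stochastically bounded by $m_0$ plus a Poisson variable with mean $U_0e^Rn^\alpha$. So $EM_n^{p/2}\lesssim n^{\alpha p/2}$, and Lemma 3 gives the first bound in (3.12).

The first $k$ points of a stream split into $O(\log2k)$ complete blocks. A $(0,h,s)$-net has star discrepancy $O(b^{-h}(1+h)^{s-1})$, so the Koksma–Hlawka inequality gives $|T_k|\lesssim V_{\rm HK}(f)(\log2k)^s$. See Niederreiter (1992) for both facts. Applying (2.2) across streams gives the second bound in (3.12).

Finally, Lemma 1 with exponent $2$, together with (2.1), gives
$$n\mathrm{Var}(\hat I_n)\lesssim\sum_{\kappa\ne0}\min(1,b^{|\kappa|}n^{\alpha-1})\sigma_\kappa^2.$$
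The sum is at most $\sigma^2$. It tends to zero by dominated convergence, because $\alpha<1$. ∎

**Remark 2.** The monotonicity proof works for any $\alpha\in[2-2\rho(p),1)$. So one sequence can be $p$-monotone for any prescribed finite set of exponents $p>1$, with the smallest of their values $\rho(p)$ as its convergence exponent.

## 4. The Order of the Error

We now consider an arbitrary randomized sequence. Both lower bounds use random integrands. Divide the cube into small congruent cells, and give the cells independent random values, independent also of the sequence. Monotonicity applies to each realization, so it survives averaging.

As the cells shrink, the random integral converges to its mean. Because the points are distinct, the probability that two of $x_1,\ldots,x_{n+1}$ share a cell tends to zero. In the limit each point therefore receives its own independent value. The values used below have moments of all orders, bounded independently of the cells, which justifies passing to the limit.

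### 4.1. Mean absolute error

**Theorem 3.** *Suppose that a randomized sequence satisfies $e_{n+1,1}(1_A)\le e_{n,1}(1_A)$ for all measurable sets $A$ and all $n\ge n_0$. Then*
$$\mathrm{Var}(\hat I_n)\ge\sigma^2/n$$
*for all $n\ge n_0$ and every $f\in\mathcal L^2[0,1)^s$ with variance $\sigma^2$.*

**Proof.** We may assume that $n\ge2$ and, by density, that $f$ is a step function with integral zero. Let $c_n$ be the average of $E[f(x_i)f(x_j)]$ over $1\le i<j\le n$. Then
$$n\mathrm{Var}(\hat I_n)=\sigma^2+(n-1)c_n.$$

Fix $n\ge n_0$ and a small $\varepsilon>0$. Put each cell into $A$ with probability $1/n+\varepsilon f$. In the limit we obtain
$$E\Big|\frac{K_{n+1}}{n+1}-\frac1n\Big|\le E\Big|\frac{K_n}n-\frac1n\Big|.$$
Here $K_l=\sum_{i\le l}\zeta_i$ and, given the sequence, the $\zeta_i$ are independent Bernoulli variables with means $1/n+\varepsilon f(x_i)$.

Both variables inside the absolute values have mean zero. So each side is twice the expected negative part, and the inequality becomes
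$$P(K_{n+1}=0)+\frac{P(K_{n+1}=1)}{n+1}\le P(K_n=0).$$
With $u_i=1-1/n-\varepsilon f(x_i)$, this reads
$$\frac1{n+1}\sum_{j=1}^{n+1}E\prod_{i\le n+1,\ i\ne j}u_i\le E\prod_{i\le n}u_i.$$
The two sides are polynomials in $\varepsilon$ with equal constant terms and zero linear terms. Comparing quadratic terms gives $c_{n+1}\le c_n$. Thus, for every $N\ge n$,
$$c_n\ge c_N\ge-\sigma^2/(N-1).$$
Letting $N\to\infty$ gives $c_n\ge0$. ∎

**Remark 3.** Suppose that a sequence has variance $o(n^{-1})$ for one nonconstant integrand. By Theorem 3 there are infinitely many $n$ at which the next point increases the mean absolute error for some set. In particular, such a sequence cannot be monotone under all convex losses.

### 4.2. General exponents

**Theorem 4.** *Let $1\le p<\infty$. For every $p$-monotone randomized sequence and every measurable $A$ with volume $a\in(0,1)$,*
$$\liminf_{n\to\infty}n^{\rho(p)}e_{n,p}(1_A)>0.$$

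**Proof.** Put $S_n=\sum_{i\le n}1_A(x_i)-na$. As in Sobol' (1998), the triangle inequality gives
$$\|1_A-a\|_p\le\|S_n\|_p+\|S_{n+1}\|_p\le(2n+1)e_{n,p}(1_A).$$
This settles the case of even $p$. For other $p$ we exploit the fact that $S_n$ lies on the moving lattice $\mathbb Z-na$. The loss detects this lattice because the Fourier transform of $|x|^p$ does not vanish away from the origin. The same distinction between even and other exponents appears in the equimeasurability theorem of Plotkin and Rudin (see Rudin (1976)).

*Step 1: adding noise.* Let $Z$ be a centered difference of independent Poisson variables, independent of the sequence. Fix $n$, and add to $1_A$ independent cell values with the law of the $n$th convolution root of $Z$. In the limit, monotonicity gives
$$(n+1)^{-p}E|S_{n+1}+Z+Z'|^p\le n^{-p}E|S_n+Z|^p,$$
where $Z'$ is independent and centered. By Jensen's inequality we may remove $Z'$. Hence $n^{-p}E|S_n+Z|^p$ is nonincreasing in $n$.

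Fix $N$ and put $v=K(1+\|S_N\|_p)$, where $K\ge1$ will be a large constant. For $N\le n\le2N$, monotonicity gives $1+\|S_n\|_p\le2v/K$.

Let $k=\lceil p/2\rceil+1$. For $0\le j\le k$, let $Z_j$ be the centered difference of Poisson variables with means $(v^2+j)/2$ and $v^2/2$. Put
$$G_j(n)=E|S_n+Z_j|^p,\qquad\Psi(n)=\sum_{j=0}^k(-1)^{k-j}\binom kjG_j(n).$$
We have $G_j(N)\lesssim v^p$, and $G_j(n)$ is $n^p$ times a nonnegative nonincreasing sequence. Therefore
$$\sum_{n=N}^{2N-1}|\Psi(n+1)-\Psi(n)|\lesssim v^p.\tag{4.1}$$

*Step 2: isolating the oscillation.* Since $p$ is not an even integer, scaling gives
$$|x|^p=C_p\int_0^\infty\Big(\cos\xi x-\sum_{0\le2l<p}\frac{(-1)^l(\xi x)^{2l}}{(2l)!}\Big)\frac{d\xi}{\xi^{p+1}}$$
with $C_p\ne0$. The integral converges absolutely and its integrand has constant sign.

The moment $E(S_n+Z_j)^{2l}$ is a polynomial in $j$ of degree at most $l<k$. So the polynomial terms disappear from $\Psi$, and
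$$\Psi(n)=C_p\int_0^\infty\mathrm{Re}\big[w(\xi)Ee^{\mathrm i\xi S_n}\big]\,e^{-v^2(1-\cos\xi)}\frac{d\xi}{\xi^{p+1}},$$
where
$$w(\xi)=\big(\exp\{(e^{\mathrm i\xi}-1-\mathrm i\xi)/2\}-1\big)^k.$$
The function $w$ is bounded and Lipschitz, and $|w(\xi)|\lesssim\xi^{2k}$. At $\xi=2\pi l$ it equals $(-2)^k$ for odd $l$ and $0$ for even $l$.

The range $[0,\pi]$ contributes $O(v^{p-2k})=O(v^{-2})$. For $\xi=2\pi l+u$ with $l\ge1$ and $|u|\le\pi$, the lattice property gives
$$Ee^{\mathrm i\xi S_n}=e^{-2\pi\mathrm ilna}\{1+O(|u|\,\|S_n\|_p)\}.$$
Put $J_v=\int_{-\pi}^\pi e^{-v^2(1-\cos u)}du\asymp1/v$. The same integral with an extra factor $|u|$ is $O(v^{-2})$. Summing over $l$, we find that, uniformly for $N\le n\le2N$,
$$\Psi(n)=C_p'J_v\{\Pi(na)+O(1/K)\},\qquad\Pi(x)=\sum_{l\ge1,\ l\ \mathrm{odd}}\frac{\cos2\pi lx}{l^{p+1}},\tag{4.2}$$
with $C_p'\ne0$.

*Step 3: counting oscillations.* The function $\Pi$ is continuous with period one, and $\Pi(a)<\Pi(0)$. So there is $\delta>0$ such that $\Pi(na)-\Pi((n+1)a)\ge\delta$ whenever $na$ is within $\delta$ of an integer. Such $n$ have positive density, by periodicity if $a$ is rational and by equidistribution otherwise.

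Choose $K$ so that the error term in (4.2) is at most $\delta/4$. For all large $N$, the left side of (4.1) is then at least $c_1N/v$, where $c_1=c_1(a,p)>0$. Thus $v^{p+1}\ge c_2N$ for some $c_2>0$. Since $v=K(1+Ne_{N,p}(1_A))$, the theorem follows. ∎

Combining Theorems 2 and 4, and using independent points when $p=1$, gives the main conclusion.

**Corollary.** *Let $1\le p<\infty$ and $s\ge1$. Among $p$-monotone randomized sequences, the best order of $e_{n,p}$ for the indicator of a proper elementary interval is exactly $n^{-\rho(p)}$. The best order of $\sup\{e_{n,p}(f):V_{\rm HK}(f)\le1\}$ lies between $n^{-\rho(p)}$ and $n^{-\rho(p)}(\log n)^s$.*

## 5. An Illustrative Example

Take $s=1$, $b=2$ and $f(x)=\sqrt{12}(x-1/2)$, the one-dimensional case of the integrand studied by Owen (1997b) and Yue (1999). Here $\sigma^2=1$ and $\sigma_k^2=3\cdot4^{-k}$ for $k\ge1$.

Successive visits of a stream to an elementary interval alternate between its two halves. So each piece at level $k$ contributes $\sigma_k^2$ to the variance if its interval has had an odd number of visits, and zero otherwise. Different pieces are uncorrelated. With or without the random start,
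$$v_n=3\sum_{k\ge1}4^{-k}\,\mathrm{dist}(n,2^k\mathbb Z).$$
Table 1 compares the variance $v_n/n^2$ of one scrambled sequence with the variance (3.1) of two interleaved streams.

Table 1. Values of $\mathrm{Var}(\hat I_n)$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| One stream | 1 | .1250 | .1250 | .0156 | .0463 | .0156 | .0223 | .0020 | .0136 |
| Two streams | 1 | .2500 | .1458 | .0719 | .0538 | .0365 | .0290 | .0202 | .0171 |

For $m\ge1$ we have $v_{2^m}=2^{-m}$ and $v_{2^m+1}=1+2^{-m}-\frac32\,4^{-m}$. So with one stream, adding point $1025$ multiplies the variance by about $1023$. With two streams the variance decreases at every step, and $n^2\mathrm{Var}(\hat I_n)\to3/2$. This is twice the long run average of $n^2\mathrm{Var}(\hat I_n)$ for one stream.

## 6. Discussion

The loss of efficiency found by Yue (1999) can be removed without changing the best order of variance available at all sample sizes. Theorem 1 needs only two scrambled sequences with random starts and one urn draw per point. What must be given up is the exceptional accuracy at special sample sizes. The first inequality in the proof of Theorem 4 applies to any integrand, and shows that a $2$-monotone sequence always has $\mathrm{Var}(\hat I_n)\ge\sigma^2/(2n+1)^2$.

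When $p$ is not an even integer there is a further cost, because the number of points in a set is an integer. If this count has spread $v$, its $p$th absolute central moment can oscillate by a relative amount of order $v^{-p-1}$. Monotonicity tolerates only an amount of order $1/n$. The balance $v\asymp n^{1/(p+1)}$ appears in both Lemma 4(c) and Theorem 4.

The results have three limitations. The constants in Theorem 2 depend on the dimension and have not been optimized, so Theorem 1 is the construction intended for computation. The lower bounds assume equal weights and distinct points. Finally, for $p>1$ not an even integer, Theorem 4 fixes the exponent on classes containing an indicator, but does not decide whether a $p$-monotone sequence can converge faster on a class of continuous integrands.
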